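# A Polynomial-Time Convergence Proof for a Class of Ant Colony Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

Abstract—**We prove worst-case approximation guarantees for ant colony optimization algorithms in which every ant deposits pheromone and evaporation is slow. We assume positive additive costs, heuristic information of the form benefit/cost, and pheromone and heuristic exponents $0<\alpha\le\beta$. With equal deposits and a small lower pheromone limit, the ants' expected time-averaged cost is within a factor $(1+\epsilon)\kappa$ of the optimum, where $\kappa$ is the worst ratio at a pheromone equilibrium. This takes a number of iterations polynomial in $1/\epsilon$ and in the ratio of total to optimal cost. It holds from arbitrary initial trails, and in that generality $\kappa$ is best possible. For weighted set covering with $n$ elements, $\alpha=1$ and $\beta\ge1$, we prove $\kappa\le1+\ln n$. For $\alpha=\beta=1$ we also obtain $\kappa\le2$ for vertex cover and $\kappa=O(1)$ for covering points by weighted disks. The original Ant System, with $\alpha=1$, $\beta\ge1$ and slow evaporation, attains these ratios raised to the power $1+1/\beta$, up to a constant factor, in polynomial time. In contrast, for every fixed $\beta\ge1$, both pheromone-free sampling and the global best update can need $2^{\Omega(n)}$ ants to reach a ratio below $n/2$.**

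Keywords: Ant colony optimization, Ant System, convergence speed, approximation algorithms, set covering, linear programming duality.

## I. Introduction

In ant colony optimization (ACO), artificial ants build solutions one component at a time. Their random choices depend on heuristic information about the instance and on pheromone left by earlier ants. The premise of the method is that this shared memory makes good solutions appear sooner.

General convergence proofs do not establish this premise. Gutjahr [8], [9] and Stützle and Dorigo [17] gave conditions under which an optimum is eventually found. The resulting time bounds, including the recent one of Manthey et al. [12], are exponential in the length of a solution. Stützle and Dorigo point out two further gaps. Their worst-case analysis must treat pheromone as an obstacle, so that its bound is best for uniform random sampling. It also leaves out Ant System [5], the first ACO algorithm.

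Polynomial bounds have since been proved for spanning trees [13], shortest paths [18], and special or random traveling salesman instances [10], [14]. They concern algorithms that reinforce best-so-far solutions, and each is tied to one problem.

Here we give a general worst-case analysis in which pheromone helps. It covers problems with additive costs and slowly evaporating colonies in which all ants deposit. It bounds the quality reached after polynomially many iterations by the quality of the colony's equilibria, even if the trails never settle. We then bound the equilibria for weighted set covering. With $\alpha=\beta=1$ and equal deposits, a single ant algorithm matches three guarantees obtained by different specialized methods: the greedy algorithm [3] and the primal-dual algorithm [1], each up to a factor $1+\epsilon$, and quasi-uniform sampling [19], [2], up to a constant factor.

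Section II defines the problems and algorithms. Section III proves the general theorem, and Section IV discusses its meaning and limits. Section V treats set covering, first for the class of Section II, then for the original Ant System, and finally for the global best update. Section VI concludes.

## II. The problem and the algorithm

We specialize the framework of [17], with pheromone on components. A problem consists of the following items.

- A set $\mathcal C$ of $N$ *components*, with costs $c_i>0$.
- A family of nonempty subsets $s\subseteq\mathcal C$, the *feasible solutions*, with costs $f(s)=\sum_{i\in s}c_i$. We fix an optimal solution $s^*$ and write $f^*=f(s^*)$.
- A set of *states*, which are sequences of distinct components. Each state $x$ has a set $J(x)$ of unused components that may be appended to it. If $J(x)$ is empty, then $x$ is a feasible solution.
- A *benefit* $a(x,i)>0$ for each $i\in J(x)$. The heuristic information is $\eta(x,i)=a(x,i)/c_i$.

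Feasibility, $J$ and $a$ do not depend on the costs. We assume that each component occurs in some solution reachable from the empty state. Throughout, $W$ is an upper bound on $\sum_{i\in\mathcal C}c_i/f^*$.

In each iteration, $m\ge1$ ants independently execute the following procedure.

> ANT_SOLUTION_CONSTRUCTION
> - Start from the empty state $x$.
> - While $J(x)\neq\emptyset$, append $i\in J(x)$ with probability proportional to $\tau_i^\alpha\,\eta(x,i)^\beta$.

Let $q_i$ be the fraction of these ants that used component $i$. The trails, which start anywhere in $[\tau_{min},1]$, are then updated with evaporation rate $\rho>0$.

> PHEROMONE_UPDATE
> - For all $i$, set $\tau_i\leftarrow\max\{\tau_{min},\,(1-\rho)\tau_i+\rho\Delta_i\}$.

The deposits $\Delta_i$ may depend on the whole history. We require only that, for a fixed $\omega\in(0,1]$,

$$\omega q_i\le\Delta_i\le1\quad\text{for all }i,\qquad \sum_ic_i\Delta_i\le\sum_ic_iq_i. \tag{1}$$

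We call this class $\mathrm{ACO}_{\omega,\tau_{min}}$. It includes:

- equal deposits, $\Delta_i=q_i$, for which $\omega=1$;
- rules in which an ant with solution $s$ deposits $g(s)/m$, where $\omega\le g(s)\le1$;
- elitist rules that deposit $\omega q_i$ and add $1-\omega$ on the iteration best or global best solution.

The law of an ant's solution depends on costs and trails only through the numbers

$$\lambda_i=\tau_i^\alpha c_i^{-\beta}.$$

Let $p_i=p_i(\lambda)>0$ be the probability that the solution contains $i$. A pair of positive vectors $(c,\tau)$ is an *equilibrium* if $p_i=\tau_i$ for all $i$. At an equilibrium, equal deposits balance evaporation in expectation. The *equilibrium ratio* is

$$\kappa=\sup_{(c,\tau)\text{ an equilibrium}}\ \frac{\sum_ic_ip_i}{\min_{s\text{ feasible}}\sum_{i\in s}c_i}\ \ge1 .$$

The supremum ranges over all positive cost vectors, with the feasible solutions, $J$, $a$, $\alpha$ and $\beta$ held fixed.

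## III. Convergence proof

In this section $0<\alpha\le\beta$, $\gamma=\alpha/\beta$, and $\kappa<\infty$. The key observation is that the ants always behave as they would at an equilibrium for some other costs.

*Proposition 1:* For any positive costs and trails, the numbers $G_i=p_i/\tau_i$ satisfy

$$\sum_{i}c_i\tau_iG_i^{1+\gamma}\le\kappa\sum_{i\in s^*}c_iG_i^{\gamma}. \tag{2}$$

*Proof:* Put $c_i'=c_iG_i^\gamma$ and $\tau_i'=p_i$. Then $(\tau_i')^\alpha(c_i')^{-\beta}=\tau_i^\alpha c_i^{-\beta}$. The pair $(c',\tau')$ therefore has the same probabilities $p_i$, and is an equilibrium. Since $s^*$ is feasible, $\sum_ic_i'p_i\le\kappa\sum_{i\in s^*}c_i'$, which is (2). ■

Thus expensive solutions force the trails of $s^*$ to grow, or the total cost of the trails to fall. Neither can continue for long.

*Theorem 1:* Consider an algorithm in $\mathrm{ACO}_{\omega,\tau_{min}}$ with $0<\alpha\le\beta$. Let $0<\epsilon\le1/2$ and

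$$0<\tau_{min}\le\frac{\epsilon}{W},\qquad\rho\le\epsilon\,\tau_{min},\qquad T\ge\frac{\max\{W,\ln(1/\tau_{min})\}}{\epsilon\rho}.$$

Let $F_t=\sum_ic_ip_i$ be the expected cost of an ant, given the trails of iteration $t$. For any number of ants and any initial trails in $[\tau_{min},1]$,

$$\frac1T\sum_{t=0}^{T-1}\mathbb E F_t\le(1+7\epsilon)\,\omega^{-\alpha/\beta}\,\kappa f^*. \tag{3}$$

In particular, with $\tau_{min}=\epsilon/W$ and $\rho=\epsilon^2/W$, it suffices to take $T=\lceil W^2/\epsilon^4\rceil$.

*Proof:* The trails remain in $[\tau_{min},1]$. We follow the quantities

$$C_t=\sum_ic_i\tau_i(t),\qquad L_t=\sum_{i\in s^*}c_i\ln\tau_i(t),$$

and write $\mathbb E_t$ for expectation given the history before iteration $t$.

Enforcing the lower limit adds at most $\rho\tau_{min}$ to a trail. By (1) and $\mathbb E_tq_i=p_i$,

$$\mathbb E_t[C_{t+1}-C_t]\le\rho\,(F_t-C_t+\epsilon f^*). \tag{4}$$

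Next, $\tau_i(t+1)/\tau_i(t)\ge(1-\rho)(1+y)$, where $y=\rho\omega q_i/\tau_i(t)\in[0,\epsilon]$. We have $\ln(1+y)\ge y/(1+\epsilon)$. Also $\ln(1-\rho)\ge-(1+\epsilon)\rho$, because $\rho\le\epsilon^2$. With $\omega'=\omega/(1+\epsilon)^2$, this gives

$$\mathbb E_t[L_{t+1}-L_t]\ge(1+\epsilon)\rho\,Y_t,\qquad Y_t=\sum_{i\in s^*}c_i(\omega'G_i-1). \tag{5}$$

Since $0<\gamma\le1$, the tangent lines at 1 give

$$G^{1+\gamma}\ge G+\gamma(G-1),\qquad(\omega'G)^\gamma\le1+\gamma(\omega'G-1).$$

Substituting these in (2) yields

$$F_t+\gamma(F_t-C_t)\le\kappa\,(\omega')^{-\gamma}(f^*+\gamma Y_t). \tag{6}$$

Now take expectations and average over $0\le t<T$. As $C_T-C_0\ge-Wf^*$, inequality (4) shows that the average of $F_t-C_t$ is at least $-2\epsilon f^*$. As $L_T-L_0\le f^*\ln(1/\tau_{min})$, inequality (5) shows that the average of $Y_t$ is at most $\epsilon f^*$. By (6), the average of $F_t$ is at most

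$$\left(2\epsilon+(1+\epsilon)^3\omega^{-\gamma}\kappa\right)f^*\le(1+7\epsilon)\,\omega^{-\gamma}\kappa f^*.$$

■

*Corollary 1:* Under the conditions of Theorem 1, the best solution found in $kT$ iterations costs at most $1+\epsilon$ times the right side of (3), with probability at least $1-(1+\epsilon)^{-k}$.

*Proof:* Theorem 1 applies to each block of $T$ iterations, conditionally on the past. By Markov's inequality, each block fails with conditional probability at most $1/(1+\epsilon)$. ■

The constant in the theorem is exact.

*Proposition 2:* For equal deposits, Theorem 1 becomes false if $\kappa$ is replaced by any $\kappa'<\kappa$.

*Proof:* Choose $\epsilon$ and an equilibrium $(c,\tau^*)$ whose ratio exceeds $(1+7\epsilon)\kappa'$. Fix an admissible $\tau_{min}\le\min_i\tau_i^*$ and start at $\tau^*$. Let $\rho\to0$ with the least admissible $T$, so that $T=O(1/\rho)$.

The map $\tau\mapsto p$ has a Lipschitz constant $\Lambda$ on $[\tau_{min},1]^N$. Enforcing the lower limit does not increase the Euclidean distance to $\tau^*$. Hence

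$$\mathbb E|\tau(t+1)-\tau^*|^2\le(1+\Lambda\rho)^2\,\mathbb E|\tau(t)-\tau^*|^2+\rho^2N .$$

It follows that $\mathbb E|\tau(t)-\tau^*|^2=O(\rho)$ uniformly for $t\le T$. The left side of (3) therefore tends to $\sum_ic_i\tau_i^*>(1+7\epsilon)\kappa'f^*$. ■

## IV. Discussion

### A. What does the bound mean?

Theorem 1 reduces a question about a learning colony to a question about one ant with fixed trails. The colony need not approach an equilibrium. Its average performance is nevertheless essentially no worse than that of the worst equilibrium. Because the initial trails are arbitrary, the bound also applies afresh after a change of costs, provided $W$ and (1) remain valid.

The mechanism does not require comparing solutions. With equal deposits, costs affect the search only through $\eta$. A component gains pheromone when it remains useful, relative to its cost, for a large part of the construction. The trails thus tell later ants which early choices their predecessors needed.

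The theorem has three limits. It requires slow evaporation. Proposition 2 concerns the worst initial trails, and uniform initial trails may do better. Finally, $\kappa$ ranges over all positive costs, so the theorem does not exploit restrictions such as the triangle inequality. In particular, we claim no ratio for the metric traveling salesman problem.

### B. Relationship to earlier proofs

In [17], the probability of each correct choice is bounded below using $\tau_{min}$, and these bounds are multiplied. Here the lower limit only bounds the range and the increments of $L_t$. No product over a solution occurs, which is why the time is polynomial. The conclusion is correspondingly an approximation guarantee.

Together, $C_t$ and $L_t$ form a cost-weighted relative entropy. Such potentials are standard for multiplicative weight algorithms. The closest use we know is by Gupta, Kehne and Levin [7], in a purpose-built set covering algorithm that learns a distribution while sampling from it. The passage from equilibria to time averages parallels Roughgarden's theorem on the price of anarchy [16]. The step specific to ants is the change of costs in Proposition 1.

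## V. ACO algorithms for set covering

Each component $i$ is now a nonempty subset $S_i$ of a set $U$ of $n$ elements, and a solution is feasible if it covers $U$. We use a standard ACO construction (see [11]). The benefit $a(x,i)$ is the number of uncovered elements of $S_i$, and $J(x)$ consists of the sets with positive benefit.

We can always arrange that $W=nN$. Indeed, if $c_0=\max_v\min_{i:v\in S_i}c_i$, then $c_0\le f^*\le nc_0$, and sets costing more than $nc_0$ can be discarded.

Let $H_n=\sum_{k\le n}1/k\le1+\ln n$, and let $r$ be the largest number of sets containing one element. Vertex cover has $r=2$.

The *trace* of an element on a subfamily consists of the members that contain it. Following [2], the instance has *shallow cell complexity* $(\varphi,\sigma)$, with $\varphi\ge1$ and $\sigma\ge0$, if every subfamily of $k$ sets has at most $\varphi kb^\sigma$ distinct nonempty traces of size at most $b$, for all integers $b\ge1$. Both parameters are absolute constants for disks in the plane and for halfspaces in $\mathbb R^3$ [2].

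### A. Algorithms in $\mathrm{ACO}_{\omega,\tau_{min}}$

Fix positive numbers $\lambda_i$ and let $\beta\ge1$. We run one ant in continuous time $\theta$, adding set $i$ at rate $\lambda_ia(x,i)^\beta$. This does not change the law of its solution. For later use, the ant may start from any state and may be stopped at any stopping time $\zeta$.

Let $a_i(\theta)$ and $u(\theta)$ count the uncovered elements of $S_i$ and of $U$, both set to zero from time $\zeta$ on. For a nonnegative process $g$, put

$$\|g\|=\Big(\mathbb E\int_0^\infty g(\theta)^\beta\,d\theta\Big)^{1/\beta}.$$

The probability that $i$ is added, up to and including time $\zeta$, is the expected integral of its rate:

$$p_i=\lambda_i\|a_i\|^\beta. \tag{7}$$

When $\beta=1$, let $\theta_v$ be the time that element $v$ spends uncovered before $\zeta$, and let $y_v=\mathbb E\theta_v$. Then

$$\|a_i\|=\sum_{v\in S_i}y_v,\qquad\|u\|=\sum_{v\in U}y_v. \tag{8}$$

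We first bound these waiting times. The proof represents the ant as a primal-dual algorithm with random costs. Its marking step adapts the quasi-uniform sampling of Varadarajan [19] and Chan et al. [2].

*Proposition 3:* Let $\beta=1$, and let the shallow cell complexity be $(\varphi,\sigma)$. There is a number $K=O_\sigma(\ln(2\varphi))$, depending only on $\varphi$ and $\sigma$, with the following property. If $z_i\ge0$ and $\sum_{i:v\in S_i}z_i\ge1$ for every $v$ in a set $U'\subseteq U$, then

$$\sum_{v\in U'}y_v\le K\sum_i\frac{z_i^2}{\lambda_i}.$$

*Proof:* Stopping only decreases $y_v$, so let $\zeta=\infty$. Take independent exponential variables $\xi_i$ of rates $\lambda_i$, and add set $i$ when $\int_0^\theta a_i$ reaches $\xi_i$. By lack of memory, this realizes the ant. Since $a_i$ vanishes once $i$ is added,

$$\sum_{v\in S_i}\theta_v\le\xi_i\qquad\text{for all }i. \tag{9}$$

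For each $i$ with $z_i>0$, generate $\xi_i$ as follows. Place *copies* of $S_i$ at heights $h>0$ according to a Poisson process of intensity $z_i$, independently for different $i$. Give the copy at height $h$ the *price* $hz_i/\lambda_i$, and let $\xi_i$ be the least price. It has the required law.

Suppose we assign nonnegative weights to copies so that each $v\in U'$ is covered with total weight at least 1. By (9), $\sum_{v\in U'}\theta_v$ is then at most the weighted sum of prices. We construct such weights.

Let $M$ be a positive integer, chosen below. For $j\ge0$, let $\Pi_j$ consist of the copies of height at most $2^{j+2}M$, and put

$$b_j=2^jM\,(2-2^{-j/4}).$$

Call $v$ *$j$-deep* if at least $b_j$ members of $\Pi_j$ contain it. By the strong law of large numbers, almost surely every $v\in U'$ is $j$-deep for all large $j$.

Fix $j$ and let $b=\lceil b_{j+1}\rceil\le2^{j+2}M$. Condition on the number of copies of each set in $\Pi_{j+1}$, and regard their heights as independent uniform variables. Each copy then belongs to $\Pi_j$ independently with probability $1/2$.

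Remove these copies one at a time, without looking at their heights. When $k$ remain, there are at most $\varphi kb^\sigma$ traces of size exactly $b$ on them. This is because distinct traces on copies give distinct traces, of no greater size, on the underlying sets. Some remaining copy therefore lies in at most $\varphi b^{\sigma+1}$ of these traces. Remove it, and call those traces its *groups*. After all removals, *mark* a copy if one of its groups has fewer than $b_j$ members in $\Pi_j$.

Since $b/2-b_j\ge2^{3j/4}M/7$, Hoeffding's inequality shows that a given copy is marked with conditional probability at most

$$\varphi\,b^{\sigma+1}\exp(-2^{j/2}M/98). \tag{10}$$

If $v$ is $(j+1)$-deep but not $j$-deep, consider the removal at which its trace shrinks from size $b$ to $b-1$. That trace is a group of the removed copy and has fewer than $b_j$ members in $\Pi_j$. Thus a marked copy contains $v$.

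Give weight $1/M$ to each member of $\Pi_0$, and add weight 1 for each mark, over all $j$. Since $b_0=M$, every $v\in U'$ is covered with weight at least 1.

The expected number of copies of $S_i$ in $\Pi_j$ is $2^{j+2}Mz_i$, and each has price at most $2^{j+2}Mz_i/\lambda_i$. By (10), the expected weighted price is at most

$$\Big(16M+\varphi\sum_{j\ge0}(2^{j+3}M)^{\sigma+3}\exp(-2^{j/2}M/98)\Big)\sum_i\frac{z_i^2}{\lambda_i}.$$

Let $B_\sigma=\sup_{w\ge1}w(8w^2)^{\sigma+3}\exp(-w/196)$. Taking $w=2^{j/2}M$ bounds the $j$-th summand by $B_\sigma2^{-j/2}\exp(-M/196)$. For $M=\lceil196\ln(4B_\sigma\varphi)\rceil$, the bracket is at most $16M+1$. We may take $K=17M$. ■

From now on, put

$$R=\begin{cases}\min\{H_n,\ r,\ 4K\}&\text{if }\beta=1,\\ H_n&\text{if }\beta>1.\end{cases}$$

*Proposition 4:* For $\beta\ge1$, any positive rates, any starting state and any stopping time,

$$\sum_ip_i\|a_i\|\le R\,\|u\|. \tag{11}$$

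*Proof:* Denote the left side by $Q$. With the convention $0/0=0$, Hölder's inequality gives

$$\|a_i\|^{\beta+1}\le\|u\|\cdot\mathbb E\int_0^\infty\frac{a_i^{\beta+1}}{u}\,d\theta .$$

By (7),

$$Q\le\|u\|\cdot\mathbb E\int_0^\infty\sum_i\lambda_ia_i^\beta\,\frac{a_i}{u}\,d\theta .$$

The last expectation is the expected sum, over the ant's steps, of the fraction of uncovered elements covered in that step. A step from $u$ to $u-a$ contributes $a/u\le H_u-H_{u-a}$. Hence $Q\le H_n\|u\|$.

Now let $\beta=1$ and $d_v=\sum_{i:v\in S_i}p_i$. By (7) and (8),

$$Q=\sum_vy_vd_v=\sum_i p_i^2/\lambda_i .$$

As $d_v\le r$, we get $Q\le r\|u\|$.

Finally, for $h>0$ apply Proposition 3 to $U'=\{v:d_v\ge h\}$ and $z_i=p_i/h$. It gives $\sum_{v:d_v\ge h}y_v\le KQ/h^2$. Therefore

$$Q=\int_0^\infty\sum_{v:d_v\ge h}y_v\,dh\le2K\|u\|+\int_{2K}^\infty\frac{KQ}{h^2}\,dh=2K\|u\|+\frac Q2,$$

and $Q\le4K\|u\|$. ■

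*Theorem 2:* For weighted set covering with $\alpha=1$ and $\beta\ge1$, we have $\kappa\le R$. Under the conditions of Theorem 1, the best cover found in $T$ iterations therefore has expected cost at most $(1+7\epsilon)\,\omega^{-1/\beta}Rf^*$.

*Proof:* At an equilibrium $\lambda_i=p_ic_i^{-\beta}$. For an unstopped ant started at the empty state, (7) then gives $\|a_i\|=c_i$. Since $s^*$ is a cover, $u\le\sum_{i\in s^*}a_i$. The triangle inequality gives $\|u\|\le f^*$, and (11) gives $\sum_ic_ip_i\le Rf^*$. ■

For $\beta=1$, the equilibrium condition reads $\sum_{v\in S_i}y_v=c_i$. The mean waiting times are thus a feasible solution of the dual of the covering linear program. In this sense, the pheromone trails learn dual prices.

The ratios in Theorem 2 are known for other algorithms, and improving the first to $(1-\epsilon)\ln n$ is $\mathcal{NP}$-hard [4]. A multi-objective evolutionary algorithm reaches a logarithmic ratio by imitating the greedy algorithm [6], but the greedy algorithm has ratio $H_n$ already for weighted stars and intervals. The ratio $r$ is attained without pheromone by Pitt's randomized rule [15]. The ratio $O_\sigma(\ln(2\varphi))$ was obtained in [2] by rounding a linear program. To our knowledge it has not been proved before for a general-purpose metaheuristic. The ants are given neither $r$ nor $\varphi$, and they use no geometry.

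### B. Ant System

The original Ant System has no lower pheromone limit, and an ant with solution $s$ deposits $1/f(s)$. After multiplying all trails by $\rho/m$, its update is

$$\tau_i\leftarrow(1-\rho)\tau_i+\rho\Delta_i,\qquad\Delta_i=\frac1m\sum_{k:\,i\in s_k}\frac1{f(s_k)},$$

where $s_1,\dots,s_m$ are the ants' solutions. We start from the uniform trails $\tau_i=1/f(\mathcal C)$.

Theorem 1 does not apply. In particular, a set of $s^*$ may receive little pheromone because the ants that choose it finish badly. We control this by applying Proposition 4 to partial constructions.

*Theorem 3:* Run Ant System on a weighted set covering instance with $\alpha=1$, $\beta\ge1$ and any number of ants. Let $W\ge2$ and $\rho\le1/(2W^3)$. With probability at least $1-1/W$, it finds within $T=\lceil(\ln W)/\rho\rceil$ iterations a cover of cost at most

$$3^{10}R^{1+1/\beta}f^*.$$

The ratio is thus $O(H_n^{1+1/\beta})$ in general. For $\beta=1$ it is $O(1)$ for vertex cover, for disks in the plane, and for halfspaces in $\mathbb R^3$.

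*Proof:* Put $D=3^{10}R^{1+1/\beta}$, and call finding a cover of cost at most $Df^*$ a success. We may assume $f(\mathcal C)>Df^*$. Introduce an auxiliary trail $Z$, which starts at $1/f(\mathcal C)$ and is updated with the deposit $\Delta_0=\frac1m\sum_k1/f(s_k)$. By induction,

$$\sum_ic_i\tau_i=1,\qquad\sum_{i:v\in S_i}\tau_i\ge Z\ \text{ for all }v,\qquad\tau_i\le Z\le1/f^*. \tag{12}$$

Until the first success we also have $Z\le1/(Df^*)$.

First, we bound the cost of completing a partial cover. Fix the trails, a starting state and a stopping time. Let $F=\sum_ic_ip_i$ be the expected cost added. By (7), $G_i=p_i/\tau_i=(\|a_i\|/c_i)^\beta$. Jensen's inequality with weights $c_i\tau_i$, followed by (11), gives

$$F^{1+1/\beta}\le\sum_ic_i\tau_iG_i^{1+1/\beta}=\sum_ip_i\|a_i\|\le R\|u\|. \tag{13}$$

By (12), $Zu\le\sum_i\tau_ia_i$, and so

$$Z\|u\|\le\sum_ic_i\tau_iG_i^{1/\beta}\le F^{1/\beta}.$$

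Together these show that $F\le R/Z$ from every state.

Second, we show that the trails must grow before a success. Define

$$X=\rho\,\Big(\frac{\Delta_0}{Z}+\sum_{i\in s^*}\frac{c_i}{f^*}\,\frac{\Delta_i}{\tau_i}\Big).$$

We claim that $\mathbb E_tX\ge26\rho$ whenever $Z\le1/(Df^*)$.

Start the ant at the empty state, and let $\zeta$ be the first time its cost is at least $1/Z$. Let $p_i$, $G_i$, $u$ and $F$ refer to the stopped ant, let $s$ be the completed solution, and put $w=ZF$. Then $w\ge\mathbb E_t\min\{Zf(s),1\}$. Jensen's inequality gives $1/w\le1+\mathbb E_t\Delta_0/Z$, which proves the claim if $w\le1/27$.

Suppose that $w>1/27$. If $i\in s^*$ is added by time $\zeta$, the cost just after this step is at most $1/Z+f^*\le2/Z$. The conditional expectation of the final cost is then at most $3R/Z$. By Jensen's inequality, $\mathbb E_t\Delta_i\ge p_iZ/(3R)$. Moreover, by convexity and (13),

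$$\sum_{i\in s^*}\frac{c_i}{f^*}G_i\ge\Big(\sum_{i\in s^*}\frac{\|a_i\|}{f^*}\Big)^\beta\ge\Big(\frac{\|u\|}{f^*}\Big)^\beta\ge\frac{F^{\beta+1}}{(Rf^*)^\beta}.$$

Consequently

$$\frac{\mathbb E_tX}{\rho}\ge\frac{w^{\beta+1}}{3R^{\beta+1}(Zf^*)^\beta}\ge3^{10\beta-1}w^{\beta+1}\ge3^{7\beta-4}\ge27,$$

which proves the claim.

Third, we bound the total growth. For $t<T$ we have $(1-\rho)^t\ge W^{-2}$, so all trails, including $Z$, are at least $1/(W^3f^*)$. Hence $\rho\Delta_i/\tau_i$ and $\rho\Delta_0/Z$ are at most $1/2$, and $0\le X_t\le1$. The potential

$$\Phi=\ln Z+\sum_{i\in s^*}\frac{c_i}{f^*}\ln\tau_i$$

changes in iteration $t$ by at least $X_t/2-4\rho$, because $\ln(1-\rho+y)\ge y/2-2\rho$ for $0\le y\le1/2$. By (12), its total increase is at most $2\ln W$. Every run therefore satisfies $\sum_{t<T}X_t\le12\rho T$.

Let $A$ be the event that no success occurs in $T$ iterations. Since $\exp(-x)\le1-x/2$ on $[0,1]$, the claim gives $\mathbb E_t\exp(-X_t)\le\exp(-13\rho)$ whenever no earlier iteration succeeded. By successive conditioning,

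$$P(A)\exp(-12\rho T)\le\mathbb E\Big[\mathbf 1_A\exp\Big(-\sum_{t<T}X_t\Big)\Big]\le\exp(-13\rho T).$$

Thus $P(A)\le\exp(-\rho T)\le1/W$. ■

### C. The global best update

It remains to show that these guarantees come from the pheromone. Consider the algorithm $\mathrm{ACO}_{gb,\tau_{min}}$ of [17] with the same construction. Its trails start equal, and all are subject to the same evaporation and lower limit. Only the best-so-far solution $\hat s$ is reinforced, and $\hat s$ changes only on strict improvement. We let an ant build the initial $\hat s$. The case $\alpha=0$ is sampling without pheromone.

*Proposition 5:* For every fixed $\beta\ge1$ there are instances of size polynomial in $n$, with shallow cell complexity $(1,0)$, that have the following property. For every $\alpha\ge0$ and all values of its other parameters, with probability $1-2^{-\Omega(\sqrt n)}$, each of the first $2^{(n-1)/4}$ ants of $\mathrm{ACO}_{gb,\tau_{min}}$ builds a cover of cost at least $nf^*/2$.

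*Proof:* Let $\ell=n-1$ and $U=\{0,1,\dots,\ell\}$. The sets are $\{0\}$ at cost $\ell$, the *small* sets $\{1\},\dots,\{\ell\}$ at cost 1, and $\lceil\ell^{2\beta}\rceil$ *large* sets equal to $\{1,\dots,\ell\}$ at cost $\ell^2$. None is discarded by the rule at the start of this section. Any $k$ of these sets have at most $k$ nonempty traces. We have $f^*=2\ell$, and every nonoptimal cover contains a large set and costs at least $nf^*/2$.

Call a small set *fresh* if it has never belonged to $\hat s$. No set has a smaller trail than a fresh one. If $u\ge1$ of the elements $1,\dots,\ell$ are uncovered, the values $\eta^\beta$ sum to at least $u^\beta\ge u$ over the large sets, and to at most $u$ over the available fresh sets. Given that the next choice is fresh or large, it is therefore large with probability at least $1/2$. After a large set, no small set is chosen.

With probability at least $1-2^{-\lfloor\sqrt\ell\rfloor}$, the initial $\hat s$ contains fewer than $\lfloor\sqrt\ell\rfloor$ small sets. Until the optimum is found, each improvement reduces this number. At most $\ell/2$ small sets therefore cease to be fresh. An ant builds the optimum only if it takes every fresh set before any large set, which has probability at most $2^{-\ell/2}$. A union bound finishes the proof. ■

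On these instances, Theorems 2 and 3 give a polylogarithmic ratio in polynomial time, and a constant ratio when $\beta=1$.

## VI. Conclusions

For additive costs, heuristic information of the form benefit/cost, and $0<\alpha\le\beta$, a slowly evaporating colony with equal deposits essentially matches its worst equilibrium after a number of iterations polynomial in $W$ and $1/\epsilon$. Giving only a share $\omega$ of the deposit to the whole colony costs at most a factor $\omega^{-\alpha/\beta}$.

For weighted set covering with $\alpha=\beta=1$, the equilibria satisfy the greedy and primal-dual guarantees and, up to a constant factor, the geometric one. The original Ant System with slow evaporation satisfies their squares, up to a constant factor. Neither pheromone-free sampling nor the global best update has a comparable guarantee. For this $\mathcal{NP}$-hard problem, pheromone laid by the whole colony reduces the worst-case time to a good solution from exponential in $n$ to polynomial.
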